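# The Oracle Complexity of Fixed-Rank Concave Minimization Problems with Short Optimality Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Nagai minimize a concave function of $r$ variables over a polytope by solving linear programs that all have the constraints of the target problem. We determine how few linear programs such a method can use. The number $r\ge2$ is fixed, the objective function is known and Lipschitz, the polytope is accessible only through a linear programming solver, and only solver calls are counted. Let $N$ be the least number of valid inequalities that prove $\epsilon$-optimality for the instance at hand. We give a deterministic algorithm that adds no constraints, does not know $N$, and makes $O(N^{\lfloor r/2\rfloor}\log^{r-1}(1/\epsilon))$ calls. For $N\le\epsilon^{-1/3}$, we show that this is optimal in the worst case up to a factor depending only on $r$. The lower bound holds even for randomized algorithms that may add arbitrary linear constraints in the $r$ variables.

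**Key words:** Global optimization, concave minimization, low-rank nonconvexity, linear programming relaxation, oracle complexity.

## 1 Introduction

In this paper, we ask how many linear programs are needed to solve a low-rank concave minimization problem, compared with the least number that could suffice for the same instance. Consider

$$\left|\begin{array}{ll}\text{minimize}& f(\mathbf x)\\ \text{subject to}&\mathbf{Ax}+\mathbf{By}=\mathbf b,\quad(\mathbf x,\mathbf y)\ge\mathbf 0,\end{array}\right.\tag{1.1}$$

where $f$ is concave, $\mathbf x$ has a small number $r$ of components, and $\mathbf y$ may be long. The classical simplicial algorithm [11] computes bounds from linear programs in which $\mathbf x$ is confined to a simplex. Kuno and Nagai [12] observed that this confinement can be dropped. Their algorithm REVISED_SBB solves only problems of the form

$$\mathrm{LP}(\boldsymbol\theta)\ \left|\begin{array}{ll}\text{minimize}& \boldsymbol\theta^{\mathsf T}\mathbf x\\ \text{subject to}&\mathbf{Ax}+\mathbf{By}=\mathbf b,\quad(\mathbf x,\mathbf y)\ge\mathbf 0,\end{array}\right.$$

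so that a network code, for example, can serve as a black box. They proved termination for every tolerance $\epsilon>0$. This leaves open how far the number of calls to the black box can be reduced, and whether additional constraints would allow a further reduction.

Each call produces one valid inequality. Let $N$ be the least number of valid inequalities that establish the optimal value to within $\epsilon$. No correct deterministic algorithm stops before $N$ calls, and a lucky one stops after $N+1$. For fixed $r\ge2$, a known Lipschitz objective function, and black-box access to the constraints, we show that the cost without luck is of order

$$N^{\lfloor r/2\rfloor}\log^{r-1}(1/\epsilon).\tag{1.2}$$

The upper bound holds for all $N$ and uses only $\mathrm{LP}(\boldsymbol\theta)$. The matching worst-case lower bound holds for $N\le\epsilon^{-1/3}$ and permits arbitrary additional linear constraints on $\mathbf x$. In this range and by this measure, the relaxation of Kuno and Nagai loses nothing. Their choice of objective vectors, however, can be improved greatly. With suitable parameters, REVISED_SBB makes $\Omega(\epsilon^{-1/2})$ calls on an instance for which (1.2) is $\log(1/\epsilon)$.

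The approximation schemes of Vavasis [17] and of Goyal and Ravi [8] for low-rank problems use a number of subproblems polynomial in $1/\epsilon$, however small $N$ is. Comparisons with the best count for each instance have been made for other tasks. The closest is due to Daskalakis, Diakonikolas and Yannakakis [5], who approximate a whole convex curve in the plane by linear optimization. They prove a ratio of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ for the chord algorithm, and a lower bound of order $\log\log(1/\epsilon)$ for all algorithms. Har-Peled, Jones and Rahul [10] classify planar points with a separation oracle, within a squared logarithm of the instance optimum. Bachoc, Cesari and Gerchinovitz [1] treat function evaluations in certified Lipschitz optimization. We know of no published result that gives the tight dependence on $N$ and $\epsilon$ for (1.1), even for $r=2$.

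Section 2 defines the model, and Section 3 proves the lower bound. Section 4 shows how to collect inequalities that behave like a shortest proof. Section 5 uses them to locate a solution and completes the upper bound.

## 2 Problem settings and the size of a proof

Let $X$ be the projection of the feasible set of (1.1) onto the $\mathbf x$-space. After scaling the setting of [12], we may assume that $X$ is a nonempty polytope in

$$\Delta=\{\mathbf x\in\mathbb R^r\mid x_1+\dots+x_r\le1,\ \mathbf x\ge\mathbf 0\},$$

and that $f$ is concave and continuously differentiable near $\Delta$, with $\|\nabla f\|\le1$ on $\Delta$. Every nonempty polytope in $\Delta$ can occur as $X$.

Let $z^*$ be the optimal value and let $0<\epsilon\le1/2$. A point $\mathbf x\in X$ is *$\epsilon$-optimal* if $f(\mathbf x)\le z^*+\epsilon$. We write $k=\lfloor r/2\rfloor$. Norms are Euclidean, and all implicit constants depend only on $r$.

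An algorithm knows $f$ and $\epsilon$, and learns about $X$ only through *calls*. In a call, it chooses a vector $\boldsymbol\theta$ and a polyhedron $\Gamma$ in the nonnegative orthant of $\mathbb R^r$, and submits

$$\left|\begin{array}{ll}\text{minimize}& \boldsymbol\theta^{\mathsf T}\mathbf x\\ \text{subject to}&\mathbf x\in X\cap\Gamma.\end{array}\right.\tag{2.1}$$

The solver returns an optimal $\mathbf x$ or reports infeasibility. It also returns a *cut*. This is a closed halfspace $H\supset X$, or the whole space, such that replacing $X$ by $H$ leaves the value of (2.1) unchanged, including the value $+\infty$. By duality, the multipliers $\boldsymbol\lambda$ of the equations provide such a cut, namely $\boldsymbol\lambda^{\mathsf T}\mathbf{Ax}\ge\boldsymbol\lambda^{\mathsf T}\mathbf b$.

An algorithm is *correct* if it returns an $\epsilon$-optimal point for every $X$ and every admissible choice of answers. Computation between calls is free.

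All relaxations discussed in [12] have the form (2.1), with $\Gamma$ a simplex, a box or the whole orthant. The last case is $\mathrm{LP}(\boldsymbol\theta)$. The Lagrangian tightening of [12] uses the constraint data only through $\boldsymbol\lambda^{\mathsf T}\mathbf A$ and $\boldsymbol\lambda^{\mathsf T}\mathbf b$, so the model covers it too.

Define the *proof size* $N=N(f,X,\epsilon)$ as the least positive integer for which there are closed halfspaces $H_1,\dots,H_N\supset X$ with

$$f(\mathbf x)\ge z^*-\epsilon,\qquad\forall\mathbf x\in\Delta\cap H_1\cap\dots\cap H_N.\tag{2.2}$$

**Proposition 2.1** *Every correct deterministic algorithm makes at least $N$ calls. There are $N+1$ problems $\mathrm{LP}(\boldsymbol\theta)$ whose answers exhibit a feasible point and prove it $\epsilon$-optimal.*

*Proof:* At least one call is needed to find a feasible point. If the algorithm stops after fewer than $N$ calls, some $\mathbf p\in\Delta$ lies in all returned cuts and has $f(\mathbf p)<z^*-\epsilon$. The same answers are admissible for $\mathrm{conv}(X\cup\{\mathbf p\})$, for which the output is wrong.

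For the second claim, use the inner normals of $H_1,\dots,H_N$ and the gradient of $f$ at an optimal point. By concavity, every solution of the last linear program is optimal for (1.1). ■

**Example 2.1** Let $r=2$, $f(\mathbf x)=-x_1^2/2$ and $X=\{1/3\}\times[1/3,2/3]$. The inequality $x_1\le1/3$ shows that $N=1$. Run REVISED_SBB with absolute tolerance $\epsilon<1/18$, bisection ratio $1/2$ and switching threshold $\delta\le\sqrt\epsilon$. Let $j$ be the largest integer with $4^{-j}/18>\epsilon$.

A triangle of depth at most $2j$ has its vertices in $2^{-j}\mathbb Z^2$. Its edges are longer than $\delta$, so the algorithm uses the affine interpolant $g$ of $f$. Suppose that the triangle contains a point $\mathbf x\in X$. The first coordinate of each vertex differs from $1/3$ by at least $2^{-j}/3$, which gives $f(\mathbf x)-g(\mathbf x)\ge4^{-j}/18$. Hence the bound $\widetilde w=\min_Xg$ is less than $z^*-\epsilon$.

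All points of $X$ are positive. By complementary slackness, the Lagrangian problem (4.5) of [12] therefore minimizes $f-g+\widetilde w$ over the part of the triangle where $g\ge\widetilde w$. This part contains $\mathbf x$, and hence a vertex of the triangle, so the bound does not improve.

No such triangle is discarded. Those of depth $2j$ cover $X$ and have diameter $O(2^{-j})$, so the algorithm makes $\Omega(\epsilon^{-1/2})$ calls. ■

## 3 Lower bound for arbitrary linear relaxations

We will hide the optimum among many points, no two of which can be tested by the same call.

**Lemma 3.1** *Let $\mathbf p_1,\dots,\mathbf p_M\in\Delta$ with $M\ge2$, and put*

$$X_0=\mathrm{conv}\{(\mathbf p_i+\mathbf p_j)/2\mid i\ne j\},\qquad X_i=\mathrm{conv}(X_0\cup\{\mathbf p_i\}).$$

*Suppose that $f>f(\mathbf p_i)+\epsilon$ on $X_0$ for every $i$. Then, for every randomized algorithm and every $T$, there are an index $i\ge1$ and a solver for $X_i$ such that the algorithm returns an $\epsilon$-optimal point within $T$ calls with probability at most $(T+1)/M$.*

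*Proof:* A halfspace containing $X_0$ excludes at most one $\mathbf p_i$, since otherwise it would exclude a midpoint.

Fix a solver for $X_0$. If its cut $H$ contains $\mathbf p_i$, then $X_0\subset X_i\subset H$, so its answer is admissible for $X_i$. Let the solver for $X_i$ give this answer in all such cases.

Fix the random choices and run the algorithm on $X_0$ for at most $T$ calls. For all but at most $T$ indices $i$, the run on $X_i$ is identical. Suppose that it ends with output $\mathbf x$. If $\mathbf x\in X_0$, the output is wrong for every $X_i$. Otherwise, take a halfspace that contains $X_0$ but not $\mathbf x$. It excludes $\mathbf p_i$ whenever $\mathbf x\in X_i$, so $\mathbf x$ is feasible for at most one $i$.

Thus at most $T+1$ indices lead to success. Averaging over the random choices proves the claim. ■

The hidden points will lie in a polytope with few facets and many vertices. Let $n$ be a positive integer. If $n<2r$, take $P=\Delta$. Otherwise, take the product of $k$ congruent regular polygons, and also of a segment if $r$ is odd. Give the polygons as many sides as possible subject to the product having at most $n$ facets. Let $P$ be a copy of this product inside $\Delta$, of size depending only on $r$.

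In either case, $P$ is simple, has $\Omega(n^k)$ vertices, and is the intersection of $\Delta$ with at most $n$ halfspaces. In a regular $q$-gon of circumradius one, a vertex has distance at least $\cos(\pi/q)-\cos(3\pi/q)$ from the line of any edge not containing it. Hence there is $\sigma=\Omega(n^{-2})$ such that each vertex of $P$ has distance at least $\sigma$ from each facet hyperplane not containing it.

**Theorem 3.2** *For each $r\ge2$ there are $c_r,\epsilon_r>0$ with the following property. Let $\epsilon\le\epsilon_r$, and let $n$ be an integer with $1\le n\le\epsilon^{-1/3}$. There is a smooth concave $f$ with $\|\nabla f\|\le1$ such that every randomized algorithm using calls (2.1) needs, for some solver and some $X$ with $N(f,X,\epsilon)\le n$, at least*

$$c_r\,n^{\lfloor r/2\rfloor}\log^{r-1}(1/\epsilon)$$

*calls to return an $\epsilon$-optimal point with probability at least $1/2$.*

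*Proof:* For a vertex $\mathbf v$ of $P$, let $s_{\mathbf v,1},\dots,s_{\mathbf v,r}$ be the signed distances from the facet hyperplanes through $\mathbf v$, taken nonnegative on $P$. Put $b=8r$, and let $D$ be the largest integer with $b^D\le\sigma/(8r\epsilon)$. Since $\sigma/\epsilon=\Omega(\epsilon^{-1/3})$, we have $D=\Omega(\log(1/\epsilon))$ for small $\epsilon$.

An index $i$ is a pair $(\mathbf v,\mathbf q)$, where $\mathbf q$ is a vector of $r$ nonnegative integers with sum $D$. There are $M=\Omega(n^kD^{r-1})$ indices. Define a point $\mathbf p_i$ and an affine function $\ell_i$ by

$$s_{\mathbf v,j}(\mathbf p_i)=\frac\epsilon2\,b^{q_j}\quad(j=1,\dots,r),\qquad \ell_i=\frac1r\sum_{j=1}^rb^{-q_j}s_{\mathbf v,j}.$$

Let $\mathbf v_j$ be the neighbor of $\mathbf v$ that is not on the $j$th facet through $\mathbf v$. Then

$$\mathbf p_i=\mathbf v+\sum_{j=1}^r\frac{s_{\mathbf v,j}(\mathbf p_i)}{s_{\mathbf v,j}(\mathbf v_j)}(\mathbf v_j-\mathbf v).$$

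The coefficients sum to at most $r\epsilon b^D/(2\sigma)\le1/2$. Thus $\mathbf p_i$ lies in $P$, at distance at least $\sigma/2$ from every facet hyperplane that misses $\mathbf v$.

Clearly $\ell_i\ge0$ on $P$ and $\ell_i(\mathbf p_i)=\epsilon/2$. We claim that

$$\ell_i(\mathbf p_{i'})\ge4\epsilon\qquad\text{for }i'=(\mathbf v',\mathbf q')\ne i.\tag{3.1}$$

If $\mathbf v'=\mathbf v$, then $q'_j\ge q_j+1$ for some $j$, and the $j$th term contributes at least $b\epsilon/(2r)=4\epsilon$. If $\mathbf v'\neq\mathbf v$, some facet through $\mathbf v$ misses $\mathbf v'$, and its term contributes at least $\sigma/(2rb^D)\ge4\epsilon$.

The function $\min_i\ell_i$ is concave and $1$-Lipschitz. By (3.1), it is at least $2\epsilon$ at every midpoint of two different $\mathbf p_i$, and hence on $X_0$. Let $f$ be its convolution with a smooth probability density supported in the ball of radius $\epsilon/8$. Then

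$$f\ge-\epsilon/8\ \text{ on }P,\qquad f(\mathbf p_i)\le5\epsilon/8,\qquad f\ge15\epsilon/8\ \text{ on }X_0.$$

Since $X_i\subset P$, the first two inequalities give $N(f,X_i,\epsilon)\le n$. By the last two, Lemma 3.1 applies, and success with probability $1/2$ requires $M/2-1$ calls. ■

**Example 3.1** The factor $n^k$ already occurs for a concave quadratic. For $n\ge2r$, let $\mathbf o$ be the center of $P$, let $f(\mathbf x)=-\|\mathbf x-\mathbf o\|^2/4$, and take the vertices of $P$ as the $\mathbf p_i$. They all minimize $f$ over $P$, and $f$ is larger by $\Omega(n^{-2})$ at their midpoints. For small $\epsilon$ and $n\le\epsilon^{-1/3}$, Lemma 3.1 shows that $\Omega(n^k)$ calls are needed. ■

## 4 Bounding without additional constraints

From now on we call only $\mathrm{LP}(\boldsymbol\theta)$, and we use only the returned point.

### 4.1 Normalization and covers

We begin with a standard rounding of $X$. Find some $\mathbf x_0\in X$ by one call. For $i=1,\dots,r$, choose $\boldsymbol\theta_i\ne\mathbf 0$ orthogonal to the $i-1$ vectors recorded so far, and solve $\mathrm{LP}(\pm\boldsymbol\theta_i)$. This yields a maximizer $\mathbf x_i$ of $|\boldsymbol\theta_i^{\mathsf T}(\mathbf x-\mathbf x_0)|$ over $X$. Record $\boldsymbol\theta_i$ if the maximum is zero, and $\mathbf d_i=\mathbf x_i-\mathbf x_0$ otherwise.

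The recorded $\mathbf d_i$ are independent, and the recorded $\boldsymbol\theta_i$ are independent normals to $X$. Hence each $\mathbf x\in X$ is uniquely of the form $\mathbf x_0+\sum\xi_i\mathbf d_i$. Maximality gives $|\xi_i|\le1+\sum_{j>i}|\xi_j|$, and so $|\xi_i|\le2^r$. In these coordinates $X$ also contains the standard simplex.

If $\dim X\le1$, we have found all vertices of $X$ and are done. Otherwise we work in the affine hull of $X$ and rename its dimension $r$, which can only decrease (1.2). After translating and scaling the coordinates $\xi_i$, we have

$$\{\|\mathbf x\|\le\rho\}\subset X\subset K\subset\{\|\mathbf x\|\le1\},\tag{4.1}$$

where $K$ is a cube centered at the origin and $\rho>0$ is a constant.

Since $\|\mathbf d_i\|\le\sqrt2$, gradients in the new coordinates have norm $O(1)$. We divide $f$ and $\epsilon$ by a constant to restore the bound one. Let $\mathcal T$ be the family of affine functions tangent to $f$ at the points of $\Delta$ in the affine hull. Extend $f$ to the whole space as the infimum of $\mathcal T$. The extension is concave and $1$-Lipschitz.

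We call a vector $\mathbf a$ *valid* if $\mathbf a^{\mathsf T}\mathbf x\le1$ on $X$, and say that $\mathbf a$ *removes* $\mathbf u$ if $\mathbf a^{\mathsf T}\mathbf u>1$. By (4.1), every closed halfspace containing $X$ is given by a valid vector, and valid vectors have norm at most $1/\rho$.

Add the facets of $\Delta$ and $K$ to the halfspaces in (2.2). This gives $N'=N+O(1)$ valid vectors $\mathbf a_1^*,\dots,\mathbf a_{N'}^*$, unknown to the algorithm, such that

$$\text{every }\mathbf u\text{ with }f(\mathbf u)<z^*-\epsilon\text{ is removed by some }\mathbf a_i^*.\tag{4.2}$$

We will look for a fractional substitute for these vectors. An *$n$-cover at level $t$* is a nonempty finite list of valid vectors, possibly with repetitions, such that each $\mathbf u\in K$ with $f(\mathbf u)<t$ is removed by at least a fraction $\gamma/n$ of the entries. The constant $\gamma\in(0,1/2]$ is fixed in Section 4.3.

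### 4.2 Two variables

**Proposition 4.1** *Let $r=2$. Given $n$, one can find a level $t$ and an $n$-cover at that level with $O(n\log(1/\epsilon))$ calls. If $n\ge N'$, then $t\ge z^*-\epsilon$.*

*Proof:* Let $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)^{\mathsf T}$. One call gives the supporting line of $X$ with outer normal $\mathbf e(\alpha)$, and a point $\mathbf x_\alpha\in X$ on it.

For an arc $[\alpha,\beta]$ of length at most $\pi/2$, let $\mathbf q$ be the intersection of the supporting lines at its two ends. Then

$$\mathbf q=\mathbf x_\alpha+s\,\mathbf e(\alpha+\pi/2)=\mathbf x_\beta+s'\,\mathbf e(\beta-\pi/2),\qquad 0\le s,s'\le2.$$

Call the arc *bad* if $f(\mathbf q)<z^*-\epsilon$. A valid vector that removes $\mathbf q$ has positive inner product with both $\mathbf e(\alpha+\pi/2)$ and $\mathbf e(\beta-\pi/2)$. By (4.2), a bad arc therefore has the direction of some $\mathbf a_i^*$ in its interior. Moreover, $\mathbf q$ is within $2(\beta-\alpha)$ of the segment from $\mathbf x_\alpha$ to $\mathbf x_\beta$, so arcs of length at most $\epsilon/2$ are not bad.

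Start with four quarter arcs. In each generation, bisect the $n$ arcs with least $f(\mathbf q)$, or all arcs if there are fewer. Their halves form the next generation. Stop when the length is at most $\epsilon/2$. This takes $O(n\log(1/\epsilon))$ calls.

Among the supporting halfplanes found, choose a nonempty family of at most $2n$ that maximizes the minimum of $f$ over its intersection with $K$. Let $t$ be this minimum. The family is an $n$-cover at level $t$.

Suppose $n\ge N'$. Each generation has at most $n$ bad arcs, so no unsplit arc is bad. For each $\mathbf a_i^*$, select both ends of an unsplit arc containing its direction. Two consecutive selected directions bound either an unsplit arc or an arc with no $\mathbf a_i^*$ in its interior. An arc of the second kind has length at most $\pi/2$, because the normals of $K$ are among the $\mathbf a_i^*$. Neither kind is bad. The selected lines, at most $2n$ in number, thus bound a polygon with $f\ge z^*-\epsilon$ at all its vertices. Hence $t\ge z^*-\epsilon$. ■

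### 4.3 Three or more variables

We use the shallow cutting theorem of Matoušek [14]. *Given $h$ hyperplanes in general position in $\mathbb R^r$, and numbers $l\ge0$ and $1\le s\le h$, the points lying above at most $l$ of the hyperplanes can be covered by $O(s^k(1+ls/h)^{r-k})$ simplices, possibly unbounded, each of whose interiors meets at most $h/s$ hyperplanes.*

Let $\mathcal A$ and $U$ be finite subsets of $\mathbb R^r$, carrying probability measures $\mu$ and $\nu$ with rational values. The first step in the next proof is the known construction of combinatorial Macbeath regions for halfspaces [16, 7].

**Lemma 4.2** *There is a constant $c\in(0,1]$ with the following property. If each $\mathbf u\in U$ is removed by vectors of $\mu$-measure at least $\beta>0$, then there are $S\subset\mathcal A$ and $T\subset U$ such that*

$$\mu(S)\ge c\beta^k,\qquad\nu(T)\ge c\beta,$$

*and every member of $S$ removes every member of $T$.*

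*Proof:* Write $\nu[\mathbf a]$ for the measure of the points removed by $\mathbf a$. We first show the following for $0<\tau\le1$.

(∗) The vectors with $\tau\le\nu[\mathbf a]\le2\tau$ can be divided into $O(\tau^{-k})$ groups, such that the members of each group remove a common set of measure at least $\tau/2$.

This statement concerns only the removal relation, which the following changes preserve. Shrink the vectors slightly so that $\mathbf a^{\mathsf T}\mathbf u\ne1$ for all pairs. Perturb them so that $a_r\ne0$. Then replace each $\mathbf u$ by $h\nu(\mathbf u)$ nearby generic points, where $h$ is a large common denominator.

By reflection, it suffices to treat the vectors with $a_r<0$, which remove the points below their hyperplanes. Under point–hyperplane duality, these vectors become points lying above between $\tau h$ and $2\tau h$ of $h$ hyperplanes, and on none of them. Apply the shallow cutting theorem with $l=2\tau h$ and $s=2/\tau$, and group the points by simplex. Of the hyperplanes below one member of a group, all but at most $\tau h/2$ are below every member. This proves (∗).

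Suppose $k=1$. The relation $\mathbf a^{\mathsf T}\mathbf u>1$ is symmetric, so we may apply (∗) with $\mathcal A$ and $U$ exchanged, for $\tau=\beta,2\beta,4\beta,\dots$. This divides $U$ into $O(1/\beta)$ groups. Take the heaviest as $T$ and its common set as $S$.

Suppose $k\ge2$. We have $\sum_{\mathbf a}\mu(\mathbf a)\nu[\mathbf a]\ge\beta$, and the vectors with $\nu[\mathbf a]\ge\beta/2$ contribute at least $\beta/2$ to this sum. Apply (∗) for $\tau=\beta/2,\beta,2\beta,\dots$. Let $S$ be the heaviest of all the groups and $T$ its common set. Then $\nu(T)\ge\beta/4$, and

$$\beta/2\le\mu(S)\sum_\tau2\tau\cdot O(\tau^{-k})=O(\mu(S)\beta^{1-k}).$$

This gives the required bound on $\mu(S)$. ■

Put $\gamma=c/16$. Fix a level $t$, and choose the two finite sets as follows.

- Let $\mathcal A$ be an $\epsilon/16$-net of the ball of radius $1/\rho$.
- Let $U_0$ be a $\rho\epsilon/2$-net of $\{\mathbf u\in K\mid f(\mathbf u)<t\}$ contained in that set, and let $U=U_0/(1+\epsilon/2)$.

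Both sets can be taken of size $O(\epsilon^{-r})$. If $U$ is empty, we return the one-entry list $(\mathbf 0)$. Otherwise put

$$J=\left\lceil\frac n\gamma\ln(2|U|)\right\rceil,\qquad\kappa=\frac{c\,(4n)^{1-k}}{2(r+1)},\qquad I=J+\left\lceil\frac{1+n\ln|\mathcal A|}{\kappa}\right\rceil.$$

The procedure below keeps weights on both sets. Doubling and eliminating weights goes back to Littlestone [13], and reweighting for nested polytopes to Clarkson [3]. The principle that each step either covers or learns appears in [9], and centerpoint queries in [10].

Recall that a finite weighted set in $\mathbb R^r$ has a *centerpoint* in its convex hull: every closed halfspace containing this point carries at least $1/(r+1)$ of the weight [15].

```
procedure COVER(t, n)
begin
  w(a) := 1/|𝒜| for a ∈ 𝒜;  π(u) := 1 for u ∈ U;  C := empty list;
  repeat I times
    if w(𝒜) > 2n then halve every w(a)                        /* Step 1 */
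    else if the vectors removing some u ∈ U have weight < 1/2
      then double the weights of those vectors                /* Step 2 */
    else begin                                                /* Step 3 */
      apply Lemma 4.2 to w/w(𝒜) and π/π(U),
        with β = 1/(2w(𝒜)), to obtain S and T;
      let a° be a centerpoint of S under the weights w;
      let x° solve LP(−a°);
      if a° does not remove x° then begin
        append a° to C;  halve π(u) for every u ∈ T;
        if C has J entries then return C
      end
      else w(a) := 0 for every a ∈ 𝒜 that removes x°
    end;
  return failure
end;
```

**Lemma 4.3** *Procedure COVER makes $O(n^k\log(1/\epsilon))$ calls. Any list it returns is an $n$-cover at level $t$. It does not fail if $n\ge N'$ and $t\le z^*-2\epsilon$.*

*Proof:* The number of calls is at most $I$, which has the stated order. At Step 3 we have $1/2\le w(\mathcal A)\le2n$, so Lemma 4.2 gives

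$$w(S)\ge(r+1)\kappa,\qquad\pi(T)\ge\frac{4\gamma}{n}\,\pi(U).\tag{4.3}$$

An appended vector $\mathbf a^\circ$ is valid, because $\mathbf x^\circ$ maximizes $(\mathbf a^\circ)^{\mathsf T}\mathbf x$ over $X$. It removes all of $T$, because it lies in $\mathrm{conv}(S)$. Each appending step multiplies $\pi(U)$ by at most $1-2\gamma/n$. If $\mathbf u\in U$ is removed by exactly $j$ entries of the returned list, then

$$2^{-j}\le\pi(\mathbf u)\le|U|e^{-2\gamma J/n}\le e^{-\gamma J/n},$$

so $j\ge\gamma J/n$. A valid vector that removes $\mathbf u_0/(1+\epsilon/2)$ also removes every point within $\rho\epsilon/2$ of $\mathbf u_0$. Hence the list is an $n$-cover.

Now let $n\ge N'$ and $t\le z^*-2\epsilon$. For each $i$, choose $\hat{\mathbf a}_i\in\mathcal A$ within $\epsilon/16$ of $(1-\epsilon/4)\mathbf a_i^*$. These vectors are valid by (4.1). For $\mathbf u_0\in U_0$ we have $f(\mathbf u_0/(1+\epsilon))<z^*-\epsilon$. By (4.2), some $i$ satisfies

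$$\hat{\mathbf a}_i^{\mathsf T}\mathbf u_0>(1-\epsilon/4)(1+\epsilon)-\epsilon/16\ge1+\epsilon/2.$$

Thus every point of $U$ is removed by a member of the set $\mathcal A^*$ of these vectors. Their weights never become zero, because a valid vector cannot remove $\mathbf x^\circ$.

Consider the potential

$$\Phi=w(\mathcal A)-\sum_{\mathbf a\in\mathcal A^*}\ln w(\mathbf a).$$

It starts at no more than $1+n\ln|\mathcal A|$, and it stays nonnegative since $w\ge\ln w$. It changes as follows.

- Step 1 lowers $\Phi$ by at least $n(1-\ln2)$.
- Step 2 lowers $\Phi$ by at least $\ln2-1/2$, since it doubles the weight of a member of $\mathcal A^*$.
- If Step 3 appends a vector, $\Phi$ is unchanged.
- If Step 3 appends nothing, the halfspace $\{\mathbf a\mid\mathbf a^{\mathsf T}\mathbf x^\circ>1\}$ contains the centerpoint. By (4.3), $\Phi$ falls by at least $\kappa$.

Since $\kappa\le1/6$, every iteration that appends nothing lowers $\Phi$ by at least $\kappa$. There are at most $I-J$ such iterations, so the list reaches length $J$. ■

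**Proposition 4.4** *Let $r\ge3$. Given $n$, one can find a level $t$ and an $n$-cover at that level with $O(n^k\log^2(1/\epsilon))$ calls. If $n\ge N'$, then $t\ge z^*-3\epsilon$.*

*Proof:* Consider the levels $f(\mathbf 0)-1+j\epsilon$ for $j=0,\dots,\lceil1/\epsilon\rceil+1$. At the lowest level $U$ is empty, so we have a cover. The highest level exceeds $z^*$, and we regard it as a failure.

Binary search, with $O(\log(1/\epsilon))$ runs of COVER, gives a success at some level $t$ and a failure at $t+\epsilon$. If $n\ge N'$, Lemma 4.3 implies $t+\epsilon>z^*-2\epsilon$. ■

## 5 Search algorithm

A cover bounds the optimal value from below, but it does not tell us where a good feasible point lies. The search for that point is the source of the factor $\log^{r-1}(1/\epsilon)$.

### 5.1 Selection of objective vectors

Fix an $n$-cover at level $t$. Let $P$ be the set of points of $K$ removed by none of its entries. Then $X\subset P$, and $f\ge t$ on $P$. Hence every member of

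$$\mathcal G=\{\ell-t+\epsilon\mid\ell\in\mathcal T\}$$

is at least $\epsilon$ on $P$. We say that $\boldsymbol\theta$ *serves* $g\in\mathcal G$ if there is an affine function $\tilde g$, whose gradient is a nonnegative multiple of $\boldsymbol\theta$, such that

$$|\tilde g(\mathbf x)-g(\mathbf x)|\le g(\mathbf x)/9,\qquad\forall\mathbf x\in P.\tag{5.1}$$

Procedure SEARCH is greedy. While some $g\in\mathcal G$ is served by none of the vectors it has used, it selects such a $g$ and solves $\mathrm{LP}(\nabla g)$. It returns the best point found.

The analysis uses a geometric grid of weights, as in [6, 8], together with Clarkson's sampling argument [4]. The same power of the logarithm occurs in cap coverings of polytopes [2].

**Lemma 5.1** *Procedure SEARCH makes $O(n^k\log^{r-1}(1/\epsilon))$ calls. The objective value $z$ of its output satisfies*

$$z-t+\epsilon\le\tfrac54\,(z^*-t+\epsilon).\tag{5.2}$$

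*Proof:* We first bound the number of calls. Let $g_1,\dots,g_M$ be selected functions, in order of selection. Every vector serves a constant function, so after omitting $g_1$ if necessary we may assume that none is constant.

Draw $s=\lceil2rn/\gamma\rceil$ entries of the cover independently and uniformly. Let $P_s\supset P$ be the part of $K$ that they do not remove. We claim that, for each $g\in\mathcal G$,

$$\Pr[\,g\ge\epsilon\text{ on }P_s\,]\ge1/2.\tag{5.3}$$

Let $\mathbf u$ be the lexicographically least minimizer of $g$ on $P_s$, and draw one more entry. By Helly's theorem, the lexicographic optimum for all $s+1$ entries is determined by $K$ and at most $r$ of the entries. By symmetry, the last entry therefore removes $\mathbf u$ with probability at most $r/(s+1)$. On the other hand, $g(\mathbf u)<\epsilon$ implies $f(\mathbf u)<t$, and in that case the last entry removes $\mathbf u$ with conditional probability at least $\gamma/n$. This proves (5.3).

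By (5.3), we can fix a sample for which at least $M/2$ of the $g_i$ are at least $\epsilon$ on $P_s$. We will divide these functions into classes, each containing at most one of them.

The polar of $P_s$ has at most $s+2r$ vertices, all of which are valid vectors. By the upper bound theorem, its boundary has a triangulation without new vertices into $O(s^k)$ simplices [15]. For each function $g$ under consideration, choose a simplex whose cone contains $-\nabla g$. Its vertices $\mathbf a_1,\dots,\mathbf a_r$ correspond to facets through a common vertex $\mathbf v$ of $P_s$. Hence

$$g(\mathbf x)=g(\mathbf v)+\lambda\sum_{j=1}^r\omega_j\,(1-\mathbf a_j^{\mathsf T}\mathbf x),\qquad\lambda>0,\quad\omega_j\ge0,\quad\max_j\omega_j=1.$$

Here $g(\mathbf v)\ge\epsilon$ and $\lambda\le g(\mathbf 0)-g(\mathbf v)\le1$. Also $0\le1-\mathbf a_j^{\mathsf T}\mathbf x\le1+1/\rho$ on $P$.

Put $\zeta=\epsilon/(9r(1+1/\rho))$. Divide $[0,1]$ into $[0,\zeta]$ and $O(\log(1/\epsilon))$ intervals whose endpoints have ratio at most $10/9$. Classify $g$ by its simplex, an index $j$ with $\omega_j=1$, and the intervals containing the other $r-1$ weights. There are $O(n^k\log^{r-1}(1/\epsilon))$ classes.

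Suppose that $g'$, with weights $\omega_j'$, is in the same class as $g$. Then $|\omega_j'-\omega_j|\le\omega_j/9+\zeta$. The function

$$\tilde g(\mathbf x)=g(\mathbf v)+\lambda\sum_{j=1}^r\omega'_j\,(1-\mathbf a_j^{\mathsf T}\mathbf x)$$

has a positive multiple of $\nabla g'$ as its gradient. On $P$ it satisfies

$$|\tilde g-g|\le(g-g(\mathbf v))/9+\epsilon/9\le g/9.$$

So $\nabla g'$ serves $g$, and by symmetry $\nabla g$ serves $g'$. The procedure cannot select both. Thus $M/2$ is at most the number of classes, which proves termination and the bound on calls.

Finally, let $g\in\mathcal G$ come from the tangent plane at an optimal point $\mathbf x^*$. At termination it is served by some $\boldsymbol\theta$ that was used. The solution $\mathbf x$ of $\mathrm{LP}(\boldsymbol\theta)$ minimizes the corresponding $\tilde g$ over $X$, so (5.1) gives

$$\tfrac89\,(f(\mathbf x)-t+\epsilon)\le\tfrac89\,g(\mathbf x)\le\tilde g(\mathbf x)\le\tilde g(\mathbf x^*)\le\tfrac{10}9\,(z^*-t+\epsilon).$$

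This implies (5.2). ■

### 5.2 Algorithm description and complexity

The parts are combined by doubling a guess for the proof size.

```
algorithm COVER_SEARCH
begin
  normalize X as in Section 4.1;  n := 1;
  loop
    obtain a level t and an n-cover by Proposition 4.1 or 4.4;
    run SEARCH to obtain x ∈ X, and let z := f(x);
    if z − t ≤ 4ε then return x;
    n := 2n
  end
end;
```

**Theorem 5.2** *Fix $r\ge2$, and let $f$, $X$ and $\epsilon$ be as in Section 2. Without knowing $N$, algorithm COVER_SEARCH returns an $\epsilon$-optimal point after solving*

$$O\!\left(N^{\lfloor r/2\rfloor}\log^{r-1}(1/\epsilon)\right)$$

*linear programs, each with exactly the constraints of (1.1).*

*Proof:* Inequality (5.2) is equivalent to $z-z^*\le(z-t+\epsilon)/5$. Hence the output is $\epsilon$-optimal whenever the stopping test holds, whatever the value of $n$.

Once $n\ge N'$, we have $z^*-t\le3\epsilon$. Then (5.2) gives $z-t\le4\epsilon$, and the algorithm stops.

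By Propositions 4.1 and 4.4 and Lemma 5.1, one pass through the loop makes $O(n^k\log^{r-1}(1/\epsilon))$ calls. Summing over the powers of two below $2N'$, and adding the $2r+1$ calls of the normalization, completes the proof. ■

**Corollary 5.3** *In the model of Section 2, consider the worst-case ratio of the number of calls to the proof size $N$, as $\epsilon\to0$. The best ratio attainable by a correct deterministic algorithm is*

- *$\Theta(\log(1/\epsilon))$ for $r=2$;*
- *$\Theta(\log^2(1/\epsilon))$ for $r=3$;*
- *$\Omega(\epsilon^{-(\lfloor r/2\rfloor-1)/3})$ for $r\ge4$.*

*These statements hold whether or not additional constraints are allowed.*

*Proof:* The upper bounds follow from Theorem 5.2. For the lower bounds, apply Theorem 3.2 with $n=1$ when $r\le3$, and with $n=\lfloor\epsilon^{-1/3}\rfloor$ when $r\ge4$. ■

In [12], a linear part of the objective function is represented by one of the $r$ variables. With that convention, a polylogarithmic ratio is attainable for nonconvexity rank one or two.

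These results concern solver calls only. We make no claim about the running time of COVER_SEARCH between calls, and Theorem 3.2 does not cover methods that inspect $\mathbf A$, $\mathbf B$ and $\mathbf b$ directly. We have not determined the exact order for $N>\epsilon^{-1/3}$.
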